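# Identifying the Treatment Most Likely to Launch under Unknown Metric Correlations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An online experiment with many candidate treatments is often run in two stages. A bandit algorithm picks one candidate, and an A/B test then decides whether it launches. Launching requires clearing every primary and guardrail metric at once, so the natural target of the first stage is the treatment most likely to clear them all. That probability depends on the correlations between the metrics, which become hard to know or estimate as the list of guardrails grows.

Mason and McQueen [16] pose this problem for $K$ treatments and $M$ metrics with known covariance matrices. Their Theorem 3.1 bounds the error of a sequential halving algorithm by $3M\log_2K$ times a decaying exponential. They conjecture that the exponent can be improved by pairing each treatment's gap with its own variance. Their analysis uses a max-min score, which need not select the treatment most likely to launch (Section 1.1). Zhang et al. [19], who introduced the two-stage model, note that the two objectives differ and study the max-min one for independent metrics. Recent fixed-budget results for game trees [15] also concern max-min values, and the general reduction of [1] needs a fixed-confidence algorithm as input.

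For the launch probability itself, the only earlier guarantee we know comes from replicating the A/B test many times and running a Bernoulli bandit algorithm such as [11]. This can be very wasteful. If two treatments fail with probabilities $q$ and $\sqrt q$, it takes about $q^{-1/2}$ replications to see any failure. We will see that, as $q\to0$, the data of $2+o(1)$ replications can suffice.

We improve the theorem of [16] in three ways for Gaussian outcomes.

- Our bound concerns the treatment that is actually most likely to launch, and the algorithm *does not know the correlations*. The number of metrics may far exceed the number of samples.
- The factor $M$ is replaced by an odds ratio $\omega$ of launch probabilities, and by $\min\{M,\omega\}$ unless these probabilities are very small (Theorem 3.1). Over a wide range of parameters, the resulting budget is minimax optimal up to an absolute constant, even among algorithms that know the correlations (Theorem 4.2).
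- For high-powered tests we find the exact limit of the minimax error at every polynomial growth rate of $M$ in the inverse failure probability. The limit is the same for known and unknown correlations (Theorem 4.3).

### 1.1 Problem Setting

There are $K\ge2$ treatments and a control, numbered $0$. A sample of arm $a$ is a vector $\mathbf x_a\sim\mathcal N(\boldsymbol\mu_a,\boldsymbol\Sigma_a)$ in $\mathbb R^M$ with $\boldsymbol\Sigma_a\succ0$. We assume Gaussian outcomes, as in [19], because the mean and sub-Gaussian covariance proxy of [16] do not determine a launch probability. The algorithm knows only the diagonals of the covariance matrices. It draws at most $N$ samples and returns a treatment $\widehat a$.

Validation draws $v=N_V/2$ new samples from each of $\widehat a$ and the control, and runs a one-sided z-test of level $\alpha_m$ on each metric $m$. Let $\mathbf D_a^2$ be the diagonal part of $\boldsymbol\Sigma_a+\boldsymbol\Sigma_0$, let $\zeta_m=\Phi^{-1}(1-\alpha_m)$, and put
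$$\boldsymbol\theta_a=\sqrt v\,\mathbf D_a^{-1}(\boldsymbol\mu_a-\boldsymbol\mu_0)-\boldsymbol\zeta,\qquad \mathbf R_a=\mathbf D_a^{-1}(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)\mathbf D_a^{-1}.$$
Treatment $a$ launches with probability $p_a=\mathbb P(\mathcal N(\boldsymbol\theta_a,\mathbf R_a)\ge\mathbf 0)$. The target, as defined in [16], is $a^*=\arg\max_ap_a$, which we assume is unique.

This is not the max-min treatment, contrary to Proposition 2.1 of [16]. Take all covariances equal to $\mathbf I/2$, with $\boldsymbol\theta_1=(1,1)$ and $\boldsymbol\theta_2=(0.9,3)$. Then $p_1\approx0.71$ and $p_2\approx0.81$, yet the algorithm of [16] returns treatment 1 with probability tending to one. A guarantee for $a^*$ therefore needs a different score.

Our bounds compare two levels $0<p_-<p_+<1$. Write
$$u_\pm=\Phi^{-1}(p_\pm),\quad \Delta=u_+-u_-,\quad \bar u=\frac{u_++u_-}2,\quad U=\max\{1,|u_+|,|u_-|\},\quad \omega=\frac{p_+(1-p_-)}{p_-(1-p_+)}.$$
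Define an effective number of metrics and a rate by
$$M_{\rm eff}=\begin{cases}\min\{M,\omega\}&\text{if }p_-\ge 1/(2M),\\ \omega&\text{otherwise,}\end{cases}\qquad I=\frac{\Delta^2}{N_V+U^2\ln^2(eM_{\rm eff})}.$$
For one metric, $\Delta^2/v$ is the squared gap of [16]. The rate $I$ is within a factor of two of $\Delta^2/N_V$ when
$$U^2\ln^2(eM_{\rm eff})\le N_V.\tag{1}$$
For example, (1) holds for every $M$ if $N_V\ge20000$ and $p_\pm\in[10^{-6},1-10^{-6}]$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Let $h(z)=\phi(z)/\Phi(-z)$ be the derivative of $-\ln\Phi(-z)$. It is increasing, and $\max\{z,(1+z)/3\}\le h(z)\le1+z$ for $z\ge0$. We have $\ln\omega=\int_{u_-}^{u_+}(h(z)+h(-z))\,dz$, and the average of $|z|$ over an interval is at least $0.4$ times its maximum. Hence
$$U\Delta/8\le\ln\omega\le4U\Delta.\tag{2}$$

We use three known facts.

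**(G1)** For a Borel set $B$ of Gaussian measure in $(0,1)$, the map $\mathbf x\mapsto\Phi^{-1}(\mathbb P(\mathcal N(\mathbf x,\mathbf R)\in B))$ is 1-Lipschitz in the norm $\|\mathbf R^{-1/2}\cdot\|$, by the Neyman–Pearson lemma. It is concave if $B$ is convex [6].

**(G2)** A $\sigma$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\sigma^2/2}$. A standard Gaussian $k\times d$ matrix has expected spectral norm at most $\mathbb E\|\mathcal N(\mathbf 0,\mathbf I_d)\|+\sqrt k$ (see [17, Section 7.3]).

**(G3)** Let $\mathbf Y_1,\dots,\mathbf Y_k$ be jointly Gaussian, each with law $\mathcal N(\boldsymbol\theta,\mathbf R)$, and with $\mathrm{Cov}(\mathbf Y_i,\mathbf Y_j)=\Gamma_{ij}\mathbf R$. Then $\mathbb P(\mathbf Y_i\in B\text{ for all }i)\le\mathbb P(\mathbf Y_1\in B)^{k/\|\boldsymbol\Gamma\|}$, where $\|\boldsymbol\Gamma\|$ is the spectral norm. This is [3, Theorem 1] applied to indicators.

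## 2 Estimating the Launch Probability by Random Rotations

We first build a score for one treatment, and drop its subscript. Pair $n$ of its samples with $n$ control samples and set $\mathbf y_i=\mathbf D^{-1}(\mathbf x_a^i-\mathbf x_0^i)-\boldsymbol\zeta/\sqrt v$. These vectors are independent $\mathcal N(\boldsymbol\nu,\mathbf R)$ with $\sqrt v\,\boldsymbol\nu=\boldsymbol\theta$.

If $\|\mathbf w\|=1$ and $\sum_iw_i=\sqrt v$, then $\sum_iw_i\mathbf y_i$ has exactly the law of the validation statistic, whatever $\mathbf R$ is. For $n>v$, draw $\mathbf w$ uniformly from this set of weights and define
$$\widehat\pi_n(B)=\mathbb P_{\mathbf w}\Big(\sum_iw_i\mathbf y_i\in B\Big),\qquad \pi(B)=\mathbb E\,\widehat\pi_n(B)=\mathbb P(\mathcal N(\sqrt v\,\boldsymbol\nu,\mathbf R)\in B).$$
For $n\le v$, set $\widehat\pi_n(B)=1/2$.

Let $\tau=v/n$ and $\mathbf X=(\sqrt v/n)\sum_i\mathbf y_i\sim\mathcal N(\boldsymbol\theta,\tau\mathbf R)$. For $n>v$,
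$$\sum_iw_i\mathbf y_i=\mathbf X+\sqrt{1-\tau}\sum_ib_i\mathbf y_i,\tag{3}$$
where $\mathbf b$ is uniform on the unit sphere of $\mathbf 1^\perp$.

The construction is classical. It underlies unbiased estimation of normal probabilities [8] and rotation tests [14]. What we need is control of its *relative* error with no dependence on $M$. High-dimensional bootstrap bounds such as [5] are additive and grow with $M$. The closest result we know is that of Klartag and Regev [13] on sampling a subset of the sphere by a random subspace, which resembles the case $v=0$.

The next two propositions allow any integer $v\ge0$. The first adapts Hoeffding's blocking argument [9].

**Proposition 2.1.** *Let $m\ge4(v+1)$ and $jm\le n$. For every convex $f$, we have $\mathbb Ef(\widehat\pi_n(B))\le\mathbb Ef(\bar\pi)$, where $\bar\pi$ is the average of $j$ independent copies of $\widehat\pi_m(B)$.*

*Proof.* Apply to the $n$ observations a uniformly random orthogonal matrix that fixes $\mathbf 1$. Their joint law is unchanged. Compute $\bar\pi$ from $j$ disjoint blocks of the rotated data. A block's weight vector, extended by zeros and rotated back, has the law of $\mathbf w$. So the conditional mean of $\bar\pi$ given the original data is $\widehat\pi_n(B)$, and Jensen's inequality applies. □

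**Proposition 2.2.** *Let $n\ge4(v+1)$ and let $B$ be a Borel set with $\pi=\pi(B)>0$. Put $\lambda=1+\ln(1/\pi)$ and $\beta_n=\lambda(v+\lambda)/n$. For every integer $k\ge1$,*
$$\mathbb E(\widehat\pi_n/\pi)^k\le\exp\big(C\beta_nk(k-1)\big).$$
*Consequently, for $x>0$ and $0<y<1$,*
$$\mathbb P(\widehat\pi_n\ge e^x\pi)\le e^{-cx^2/\beta_n},\qquad\mathbb P(\widehat\pi_n\le(1-y)\pi)\le2e^{-cy^2/\beta_n}.\tag{4}$$

*Proof.* Write $m_k(n)=\mathbb E(\widehat\pi_n/\pi)^k$. We bound the high moments directly and obtain the low ones by induction on $n$.

*High moments.* Draw $k$ independent weight vectors. Their Gram matrix is $\boldsymbol\Gamma=\tau\mathbf 1\mathbf 1^\top+(1-\tau)\mathbf B\mathbf B^\top$, where the rows of $\mathbf B$ are independent uniform unit vectors in $\mathbb R^{n-1}$. Since $\|\mathbf B\|\ge1$,
$$1-1/\|\boldsymbol\Gamma\|\le\tau k+1-\|\mathbf B\|^{-2}\le\tau k+2(\|\mathbf B\|-1).$$
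Applying (G3) conditionally on the weights gives
$$m_k(n)\le e^{\lambda\tau k^2}\,\mathbb Ee^{2\lambda k(\|\mathbf B\|-1)}.$$

Realize $\mathbf B$ by normalizing the rows of a standard Gaussian matrix $\mathbf G$. Then $\mathbb E[\mathbf G\mid\mathbf B]=\chi\mathbf B$, where $\chi$ is the expected norm of a row. That norm has variance at most 1, so $\chi^2\ge n-2\ge n/2$. Jensen's inequality and (G2) give, for $t\ge0$,
$$\mathbb Ee^{t(\|\mathbf B\|-1)}\le\mathbb Ee^{t(\|\mathbf G\|/\chi-1)}\le\exp\big(t\sqrt{2k/n}+t^2/n\big).$$
Therefore $\ln m_k(n)\le4\beta_nk^2+3k\sqrt{\beta_nk}$. With $\eta=10^{-6}$ and $A=14000$, this yields
$$\ln m_k(n)\le A\beta_nk(k-1)\qquad\text{if }k\ge2\text{ and }\beta_nk\ge\eta.\tag{5}$$

*Low moments.* Along the sequence $n=2^i\cdot4(v+1)$, we show that $\ln m_k(n)\le A_n\beta_nk(k-1)$ for all $k$, with $A\le A_n\le2A$. The cases $k=0,1$ are trivial. While $\beta_n\ge\eta/2$, which includes $i=0$, (5) lets us take $A_n=A$.

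Now pass from $n$ to $2n$ when $\beta_n<\eta$. By (5), only $k\ge2$ with $\beta_{2n}k<\eta$ need attention. Put $a=A_n\beta_n$, so that $ak\le4A\eta<1/2$. Let $J\sim\mathrm{Bin}(k,1/2)$ and $S=2J-k$. Proposition 2.1 with two blocks and the binomial theorem give
$$m_k(2n)\le\mathbb E[m_J(n)\,m_{k-J}(n)]\le e^{ak(k-1)/2}\,\mathbb Ee^{a(S^2-k)/2}.$$
For a standard normal $G$, we have $\mathbb Ee^{aS^2/2}=\mathbb E\cosh^k(\sqrt a\,G)\le(1-ak)^{-1/2}$. The last expectation in the display is therefore at most $e^{a^2k^2/2}\le e^{a^2k(k-1)}$.

We may thus take $A_{2n}=A_n+8A^2\beta_n$. The values of $\beta_n$ in these steps sum to at most $2\eta$, so the total increase is at most $16A^2\eta\le A$. This closes the induction. Other values of $n$ follow from Proposition 2.1 with $j=1$, at the cost of a factor 2.

*Tails.* Markov's inequality with $k=\lceil x/(2C\beta_n)\rceil$ gives the upper tail. For the lower tail, take $m=\lceil C\lambda(v+\lambda)\rceil$ with $C\ge4$, so that $\xi=\widehat\pi_m/\pi$ has $\mathbb E\xi^2\le e^2$. Since $\xi\ge0$, we have $\mathbb Ee^{-t\xi}\le\exp(-t+e^2t^2/2)$ for $t\ge0$. Proposition 2.1 and Chernoff's method bound the lower tail by $\exp(-\lfloor n/m\rfloor y^2/(2e^2))$, which implies (4). □

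From now on $v\ge1$. For $n>v$, let $\pi_{\mathbf X}(B)=\mathbb E[\widehat\pi_n(B)\mid\mathbf X]$, which is the $\mathcal N(\mathbf X,(1-\tau)\mathbf R)$ measure of $B$. The last sum in (3) depends on the data only through the residuals, which are independent of $\mathbf X$. Given $\mathbf X$, we may therefore apply (4) with $v=0$ to the set $(B-\mathbf X)/\sqrt{1-\tau}$. For $n\ge4$ this gives
$$\mathbb P\big(\widehat\pi_n\le\pi_{\mathbf X}/2\;\big|\;\mathbf X\big)\le2\exp\big(-cn/\ln^2(e/\pi_{\mathbf X})\big).\tag{6}$$
By (G1) and (G2), $\Phi^{-1}(\pi_{\mathbf X})$ is sub-Gaussian about its mean with variance proxy $\sigma^2=\tau/(1-\tau)$.

**Proposition 2.3.** *Let $n\ge1$ and let $B$ be any Borel set. If $\pi(B)\le p_-$, then*
$$\mathbb P\big(\widehat\pi_n(B)\ge\Phi(\bar u)\big)\le3\omega\exp\Big(\frac{-cn\Delta^2}{N_V+U^2\ln^2(e\omega)}\Big).$$
*If $\pi(B)\ge p_+$, the same bound holds for $\mathbb P(\widehat\pi_n(B)\le\Phi(\bar u))$.*

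*Proof.* The second claim follows from the first by taking complements. By (2), $\Delta^2\le2U\Delta\le16\ln\omega$. For small $c$ the bound is therefore trivial unless $n\ge4(v+1)$, which we assume.

One of the two halves of $[u_-,\bar u]$ does not contain $0$ in its interior. Call it $[s,t]$, so that $t-s=\Delta/4$. Enlarge $B$ until $\pi(B)=\Phi(s)$. It suffices to bound $\mathbb P(\widehat\pi_n(B)\ge\Phi(t))$.

Suppose $t\le0$. Then $\ln(\Phi(t)/\Phi(s))\ge c\Delta(1+|s|)$ and $\lambda\le C(1+s^2)$. The upper tail in (4) gives the bound $\exp(-cn\Delta^2/(v+U^2))$.

Suppose $s\ge0$. The complement $E$ of $B$ has $\pi(E)=\Phi(-s)$, and we must bound $\mathbb P(\widehat\pi_n(E)\le\Phi(-t))$. Let $d=\Delta/8$ and $r=s+d$. If $\Phi(-r)<2\Phi(-t)$, then
$$y:=1-\frac{\Phi(-t)}{\Phi(-r)}\ge\frac12\ln\frac{\Phi(-r)}{\Phi(-t)}\ge c\Delta(1+s).$$
Since $\Phi(-t)\le(1-y)\pi(E)$, the lower tail in (4) gives $2\exp(-cn\Delta^2/(v+U^2))$.

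It remains to treat $\Phi(-r)\ge2\Phi(-t)$. Let $V=\Phi^{-1}(\pi_{\mathbf X}(E))$. Concavity of $\ln\Phi$ gives $\Phi(V)\le\Phi(-s)e^{h(s)(V+s)}$. Taking expectations and using $\mathbb E\Phi(V)=\Phi(-s)$, we find $\mathbb EV\ge-s-h(s)\sigma^2/2$. Chernoff's method with parameter $d/\sigma^2$ then gives
$$\mathbb P(V\le-r)\le\exp\Big(\frac{h(s)d}2-\frac{d^2}{2\sigma^2}\Big)\le\omega\,e^{-cn\Delta^2/N_V},$$
because $h(s)d/2\le U\Delta/8\le\ln\omega$. When $V>-r$, the event $\widehat\pi_n(E)\le\Phi(-t)$ forces $\widehat\pi_n(E)\le\pi_{\mathbf X}(E)/2$. By (6) this has conditional probability at most $2e^{-cn/U^4}$. Finally, $U^4\le64\,U^2\ln^2(\omega)/\Delta^2$ by (2). □

When $M$ is smaller than $\omega$, a union bound over the metrics can do better. We obtain both guarantees by clipping. Let $O=[0,\infty)^M$ and $\ell=\sqrt{2\ln M}$, and put
$$u^{\rm lo}=\Phi^{-1}\Big(\Big(1-\sum_m\Phi(-X_m)\Big)_+\Big),\qquad u^{\rm hi}=\min_mX_m+\ell\sqrt\tau.$$
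Then $u^{\rm lo}\le u^{\rm hi}$. Our score, which may equal $-\infty$, is
$$\widehat u=\min\big\{u^{\rm hi},\ \max\{u^{\rm lo},\ \Phi^{-1}(\widehat\pi_n(O))\}\big\}.\tag{7}$$
It uses neither $\mathbf R$ nor the levels $p_\pm$.

**Proposition 2.4.** *Let $p$ be the treatment's launch probability. If $p\le p_-$, then $\mathbb P(\widehat u\ge\bar u)\le4M_{\rm eff}\,e^{-cnI}$. If $p\ge p_+$, the same bound holds for $\mathbb P(\widehat u\le\bar u)$.*

*Proof.* Let $F(\mathbf x)=\Phi^{-1}(\mathbb P(\mathcal N(\mathbf x,\mathbf R)\in O))$. A union bound gives $u^{\rm lo}\le F(\mathbf X)$. By (G1), $F(\mathbf X)$ is at most $F(\boldsymbol\theta)$ plus a centered Gaussian of variance at most $\tau$. Hence $p\le p_-$ implies $\mathbb P(u^{\rm lo}\ge\bar u)\le e^{-\Delta^2/(8\tau)}$. If $p\ge p_+$, then every $\theta_m\ge u_+$, so
$$\mathbb P(u^{\rm hi}\le\bar u)\le Me^{-(\Delta/2+\ell\sqrt\tau)^2/(2\tau)}\le e^{-\Delta^2/(8\tau)}.$$
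Together with Proposition 2.3, this proves the claim with $\omega$ in place of $M_{\rm eff}$, both in the prefactor and in $I$.

Now let $p_-\ge1/(2M)$ and $\omega>M$, and note that $u_-\ge-\ell$. If $\omega\le M^{4096}$, raise the bound just proved to the power $1/4096$ and decrease $c$. If $\omega>M^{4096}$, we claim that
$$M\,\Phi(-z-\Delta/8)\le\Phi(-z)\qquad\text{for all }z\ge u_-+\Delta/8.\tag{8}$$
This is trivial for $M=1$. For $M\ge2$, (2) gives $2U^2\ge U\Delta\ge512\ell^2$. Thus $U\ge16\ell$, which forces $U=u_+$. It follows that $z\ge(U-7\ell)/8\ge U/16$. The integral of $h$ over $[z,z+\Delta/8]$ is then at least $U\Delta/128\ge\ln M$, proving (8).

If $p\le p_-$, then $M\Phi(-\min_m\theta_m)\ge\Phi(-u_-)$, and (8) gives $\min_m\theta_m\le\bar u-\Delta/4$. Looking only at the minimizing metric,
$$\mathbb P(\widehat u\ge\bar u)\le\mathbb P(u^{\rm hi}\ge\bar u)\le e^{-(\Delta/4-\ell\sqrt\tau)_+^2/(2\tau)}\le Me^{-\Delta^2/(64\tau)}.$$
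If $p\ge p_+$, then $\min_mX_m>\bar u+\Delta/4$ except with probability $Me^{-\Delta^2/(32\tau)}$. On that event, (8) gives $\widehat u\ge u^{\rm lo}>\bar u$. □

## 3 Sequential Halving with Unknown Correlations

Algorithm 1 uses the score (7) in sequential halving [11]. Its schedule mixes equal shares per round with geometrically decreasing ones, as in median elimination [7].

**Algorithm 1: Sequential halving with rotation scores**

**Input:** budget $N\ge12K$. Set $\mathcal A_1=\{1,\dots,K\}$ and $L=\lceil\log_2K\rceil$.

**For** $r=1,\dots,L$:

1. Set $n_r=\Big\lceil\dfrac{N}{4(|\mathcal A_r|+1)}\Big(\dfrac1L+\dfrac r{2^{r+1}}\Big)\Big\rceil$.
2. Draw $n_r$ new samples from the control and from each treatment in $\mathcal A_r$.
3. Compute each $\widehat u_a$ from these samples by (7).
4. Let $\mathcal A_{r+1}$ hold the $\lceil|\mathcal A_r|/2\rceil$ treatments with the highest scores, breaking ties arbitrarily.

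**Return** the treatment in $\mathcal A_{L+1}$.

The algorithm uses at most $N/2+\sum_r(|\mathcal A_r|+1)\le N/2+6K\le N$ samples.

**Theorem 3.1.** *Order the launch probabilities as $p_{(1)}>p_{(2)}\ge\dots\ge p_{(K)}$. For each $j\ge2$, choose any levels with $p_{(j)}\le p_-<p_+\le p_{(1)}$, and let $M_j$ and $I_j$ be the resulting values of $M_{\rm eff}$ and $I$. For every $M$ and all covariance matrices, Algorithm 1 satisfies both*
$$\mathbb P(\widehat a\ne a^*)\le40\,M_2\exp\Big(-\frac{cNI_2}K\Big)\tag{9}$$
*and*
$$\mathbb P(\widehat a\ne a^*)\le20L\max_{j\ge2}M_j\exp\Big(-\frac{cNI_j}{jL}\Big).\tag{10}$$

*Proof.* Condition on the history before round $r$, with $a^*\in\mathcal A_r$. Let $s=|\mathcal A_r|$ and take any $2\le j\le\lfloor s/4\rfloor+2$. If $a^*$ is removed, at least $s/2$ other treatments score as high as it does. At least $s/4$ of these have rank $j$ or worse.

Use the levels chosen for $j$. Either $\widehat u_{a^*}\le\bar u$, or at least $s/4$ active treatments with $p_a\le p_-$ have $\widehat u_a\ge\bar u$. By Proposition 2.4 and Markov's inequality, $a^*$ is removed with probability at most $20M_je^{-cn_rI_j}$. No independence between scores is needed, so sharing the control is harmless.

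With $j=\lfloor s/4\rfloor+2$ we have $n_r\ge N/(16jL)$, and summing over rounds gives (10).

For (9), take $j=2$. Since $2\le s\le2^{L-r+1}$, we have $n_r\ge rN/(48K)$. The error is thus at most $20M_2\sum_{r\ge1}e^{-rx}$ with $x=cNI_2/(48K)$. This is at most $40M_2e^{-x}$ if $e^{-x}\le1/2$, and otherwise (9) is trivial. □

To compare with [16], suppose that (1) holds and that $\boldsymbol\Sigma_a\succeq c\boldsymbol\Sigma_0$ for all $a$. The design value in the denominator of their exponent is then of order $K$. The exponent in (9) has the same form, with the gap measured in launch probability on the probit scale. Their prefactor $3M\log_2K$ becomes $40M_2\le40\omega$, which grows with neither $M$ nor $K$.

Bound (10) charges each treatment for its own gap $\Delta_j=\Phi^{-1}(p_{(1)})-\Phi^{-1}(p_{(j)})$, since $\max_jj\Delta_j^{-2}\le2\sum_{j\ge2}\Delta_j^{-2}$. This is the kind of dependence conjectured in [16], up to the factor $L$. Such a logarithmic loss is already necessary in ordinary bandits [2].

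## 4 Optimality and the Exact Threshold

Consider all instances in which one treatment has $p_a\ge p_+$ and the others have $p_a\le p_-$. Let $\mathrm{err}(N)$ be the minimax error probability over this class. Let $\mathrm{err}^\circ(N)\le\mathrm{err}(N)$ be the same quantity for algorithms that are given every covariance matrix.

Our lower bounds hide one failing metric among many, as in sparse signal detection [10]. Let $\mathrm{TV}_k(s)$ be the total variation distance between $\mathcal N(\mathbf 0,\mathbf I_k)$ and $\frac1k\sum_{i=1}^k\mathcal N(s\mathbf e_i,\mathbf I_k)$.

**Proposition 4.1.** *Let $1\le k\le M$, let $z$ satisfy $k\Phi(-z)<1-p_+$, and put $d=z-u_-$. For all $\rho\in(0,1)$ and $s>0$,*
$$\mathrm{err}^\circ(N)\ge1-\frac1K-\frac{Nd^2}{\rho Kvs^2}-\mathrm{TV}_k(s).$$
*For fixed $\varepsilon\in(0,1)$, $\mathrm{TV}_k\big(\sqrt{2(1-\varepsilon)\ln k}\big)\to0$ as $k\to\infty$.*

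*Proof.* Take $\boldsymbol\mu_0=\mathbf 0$, $\boldsymbol\Sigma_0=(1-\rho)\mathbf I$ and $\boldsymbol\Sigma_a=\rho\mathbf I$ for $a\ge1$. A *good* treatment has its first $k$ coordinates of $\boldsymbol\theta$ equal to $z$, and the rest so large that $p_a\ge p_+$. A *bad* treatment is the same except that one of the first $k$ coordinates, chosen uniformly and independently, is lowered to $u_-$. Thus it has $p_a\le p_-$. Let $\mathbb Q$ be the law with all treatments bad, and $\mathbb Q_a$ the law with only $a$ good.

Let $N_a$ count the samples of $a$, and put $n_0=\rho vs^2/d^2$. The event $\{N_a\le n_0,\ \widehat a\ne a\}$ depends on arm $a$ only through its first $\lfloor n_0\rfloor$ samples. By sufficiency of the sample mean, the laws of these samples under $\mathbb Q$ and $\mathbb Q_a$ are within $\mathrm{TV}_k(s)$. Hence
$$\mathbb Q_a(\widehat a\ne a)\ge1-\mathbb Q(\widehat a=a)-\mathbb E_{\mathbb Q}N_a/n_0-\mathrm{TV}_k(s).$$
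Averaging over $a$ proves the first claim.

The likelihood ratio defining $\mathrm{TV}_k(s)$ is an average $\Lambda$ of $k$ independent copies of $e^{sG-s^2/2}$, with $G$ standard normal. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$ for independent centered variables and $1\le r\le2$. With $s^2=2(1-\varepsilon)\ln k$ it gives
$$\mathbb E|\Lambda-1|^{1+\varepsilon}\le4k^{-\varepsilon}e^{\varepsilon(1+\varepsilon)s^2/2}=4k^{-\varepsilon^3}\to0.\qquad\square$$

**Theorem 4.2.** *Suppose $p_+\ge1/2$, $p_-\ge1/(2M)$, $0<\delta\le1/8$, and (1) holds. Up to absolute constant factors, the least $N$ with $\mathrm{err}(N)\le\delta$ and the least $N$ with $\mathrm{err}^\circ(N)\le\delta$ both equal*
$$K+\frac{KN_V}{\Delta^2}\,\ln\frac{\min\{M,\omega\}}{\delta}.$$
*Algorithm 1 attains this order without knowing $p_\pm$ or $\delta$.*

*Proof.* The upper bound is (9). For the lower bound, $u_+\ge0$ and the monotonicity of $h$ give
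$$\ln\omega\le2\int_0^\Delta h(u_++t)\,dt<\int_0^{2\Delta}h(u_++t)\,dt=\ln\frac{1-p_+}{\Phi(-u_+-2\Delta)}.$$
So the construction of Proposition 4.1 applies with $z=u_++2\Delta$, $d=3\Delta$, $\rho=1/2$ and any $k\le\min\{M,\omega\}$. Consider an algorithm with worst-case error at most $\delta$.

First take $k=1$. The laws $\mathbb Q$ and $\mathbb Q_a$ agree on $\{N_a=0\}$. Averaging over $a$ gives $\delta\ge1-1/K-N/K$, so $N\ge3K/8$.

Next, at least $K-1$ treatments have $\mathbb Q(\widehat a=a)\le1/2$, and one of them has $\mathbb E_{\mathbb Q}N_a\le2N/K$. The chain rule and data processing for relative entropy, as in [12], give
$$\frac{2N}K\cdot\frac{9\Delta^2}v\ge\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_a)\ge\frac12\ln\frac1{4\delta}\ge\frac16\ln\frac1\delta.$$

Finally take $k=\lfloor\min\{M,\omega\}\rfloor$ and $s^2=\ln k$. If $k$ exceeds an absolute constant, then $\mathrm{TV}_k(s)\le1/8$, and Proposition 4.1 gives $N\ge Kv\ln k/(72\Delta^2)$. Otherwise $\ln\min\{M,\omega\}\le C\ln(1/\delta)$, and the previous bound suffices. □

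When the failure probabilities are small, the constant can be determined as well.

**Theorem 4.3.** *Fix $\kappa\in(0,1)$, $\gamma\in(0,\infty]$ and $x>0$. Consider a sequence of problems with $p_+=1-q$ and $p_-=1-q^\kappa$, where*
$$q\to0,\qquad K\to\infty,\qquad\frac{\ln M}{\ln(1/q)}\to\gamma,\qquad N_V\ge\ln^3(1/q),\qquad\frac N{Kv}\to x.$$
*Then $\mathrm{err}(N)$ and $\mathrm{err}^\circ(N)$ both converge to $(1-x/x^*)_+$, where*
$$x^*=\frac{g}{(\sqrt{1+g}-\sqrt\kappa)^2},\qquad g=\min\Big\{\gamma,\ \frac1\kappa-1\Big\}.$$

*Proof.* Put $Q=\ln(1/q)$ and $T=\sqrt{2Q}$, so that $\Phi(-Ty)=q^{y^2+o(1)}$ for fixed $y\ge0$.

*Lower bound.* Apply Proposition 4.1 with $k=\min\{M,\lceil q^{-g}\rceil\}$, $z=\sqrt{2\ln(k/q)}$, $s^2=2(1-\varepsilon)\ln k$ and $\rho=1-\varepsilon$. Then $d/T\to\sqrt{1+g}-\sqrt\kappa$ and $s^2/T^2\to(1-\varepsilon)g$. Hence $\liminf\mathrm{err}^\circ(N)\ge1-x/((1-\varepsilon)^2x^*)$. Let $\varepsilon\to0$.

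*Upper bound.* Call a treatment good if $p\ge p_+$ and bad if $p\le p_-$. Fix $\tau\ne1$ slightly below $1/x^*$ and let $n=\lceil v/\tau\rceil$. Since $v/n\to\tau$, rounding affects only $o(1)$ terms in the exponents below. We construct a test on $n$ pairs that does not use $\mathbf R$. It accepts good treatments and rejects bad ones with probability $1-o(1)$, uniformly in $(\boldsymbol\theta,\mathbf R)$. Write $\mathbf X=\boldsymbol\theta-\sqrt\tau\,\mathbf Z$ with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf R)$.

If $\gamma\ge1/\kappa-1$, our choice means that $\tau<1-\kappa$. Otherwise let $b=\sqrt{1+\gamma}$. Then $b\sqrt\kappa<1$, so for $\tau$ close enough to $1/x^*$,
$$b-\sqrt{\tau\gamma}>\sqrt\kappa\qquad\text{and}\qquad b\sqrt\tau>\sqrt\gamma.\tag{11}$$

*Step 1: the noise of a good treatment when $\gamma<1/\kappa-1$.* Let $f(y)=\min\{\sqrt\gamma,\sqrt{(y^2-1)_+}\}$. A good treatment has $\theta_m/T\ge1-o(1)$ for all $m$. We show that for each fixed $\varepsilon>0$, the event
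$$\mathcal G=\{Z_m\le T(f(\theta_m/T)+\varepsilon)\text{ for all }m\}$$
has probability $1-o(1)$. A union bound handles the metrics with $\theta_m>Tb$.

For the others we use a known property of Gaussian maxima (see [4]). For any index set $J$, the density of $\max_{m\in J}Z_m$ at $t$ is $\phi(t)$ times
$$\sum_{m\in J}\mathbb P\big(Z_{m'}-R_{mm'}Z_m\le(1-R_{mm'})t\text{ for all }m'\in J\setminus\{m\}\big).$$
This sum is nondecreasing in $t$, and hence so is $\mathbb P(\max_JZ_m>t)/\Phi(-t)$.

Fix $y\in(0,b]$, and let $J=\{m:\theta_m\le Ty\}$ and $y'=f(y)+\varepsilon/2$. Since the treatment is good, $\mathbb P(\max_JZ_m>Ty)\le q$. If $y'\ge y$, this also bounds $\mathbb P(\max_JZ_m>Ty')$. If $y'<y$, monotonicity gives
$$\mathbb P\big(\max_JZ_m>Ty'\big)\le q\,\frac{\Phi(-Ty')}{\Phi(-Ty)}\le q^{\varepsilon^2/4+o(1)}.$$
Take a finite grid in $[0,b]$, including its endpoints, on which $f$ increases by at most $\varepsilon/2$ per step. A union bound over the positive grid points proves the claim.

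*Step 2: the test for $\tau>1$.* This case occurs only when $\gamma<1/\kappa-1$. On $[1,\infty)$, the function $y-\sqrt\tau f(y)$ is minimized at $y=b$. On $\mathcal G$, a good treatment therefore has
$$\min_mX_m/T\ge b-\sqrt{\tau\gamma}-\varepsilon\sqrt\tau-o(1).$$

For a bad treatment, $\min_m(\theta_m-Z_m)$ is negative with probability at least $q^\kappa$. It is a 1-Lipschitz function of a standard Gaussian vector, so by (G2) its mean is at most $T\sqrt\kappa$. Adding independent centered noise cannot raise the mean of a concave function, so $\mathbb E\min_mX_m\le T\sqrt\kappa$. By (G2) again, $\min_mX_m\le T(\sqrt\kappa+\varepsilon)$ with probability $1-o(1)$. By (11), thresholding $\min_mX_m$ separates the two cases when $\varepsilon$ is small.

*Step 3: the test for $\tau<1$.* Let $E$ be the complement of $O$. Set $t^*=1$ if $\gamma\ge1/\kappa-1$, and otherwise
$$t^*=1+\frac{(b\sqrt\tau-\sqrt\gamma)^2}{1-\tau}=\frac{(b-\sqrt{\tau\gamma})^2}{1-\tau}.$$
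In both cases $t^*>\kappa/(1-\tau)$. Fix $t$ strictly between these two numbers, and accept when $\widehat\pi_n(E)\le q^t$.

For a bad treatment, let $V=-\Phi^{-1}(\pi_{\mathbf X}(E))$ and let $G$ be an independent standard normal. The sum $V+G$ has variance proxy $1/(1-\tau)$, so
$$q^\kappa\le\pi(E)=\mathbb P(V+G\le0)\le e^{-(1-\tau)(\mathbb EV)_+^2/2}.$$
Thus $\mathbb EV\le T\sqrt{\kappa/(1-\tau)}$. By concentration, $\pi_{\mathbf X}(E)\ge2q^t$ with probability $1-o(1)$. Since $n/Q^2\to\infty$, (6) shows that the test rejects with probability $1-o(1)$.

For a good treatment with $\gamma\ge1/\kappa-1$, Markov's inequality and $\pi(E)\le q$ suffice. Otherwise let $\mathbf Y=\sqrt\tau\,\mathbf Z+\sqrt{1-\tau}\,\mathbf Z'$, where $\mathbf Z'$ is an independent copy of $\mathbf Z$. Then
$$\mathbb E[\widehat\pi_n(E)\mathbf 1_{\mathcal G}]=\mathbb P(\mathcal G,\ Y_m>\theta_m\text{ for some }m).$$
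Condition on $\mathbf Y$ and let $m$ be the first such index, which exists with probability at most $q$. Conditionally, $Z_m\sim\mathcal N(\sqrt\tau\,Y_m,1-\tau)$. On $[1,\infty)$, the function $y\sqrt\tau-f(y)$ is minimized at $y=b$. So for large $T$, the event $\mathcal G$ requires $Z_m$ to fall at least $T(b\sqrt\tau-\sqrt\gamma-2\varepsilon)$ below its conditional mean. For small $\varepsilon$ this distance is positive by (11), and
$$\mathbb E[\widehat\pi_n(E)\mathbf 1_{\mathcal G}]\le q^{\,1+(b\sqrt\tau-\sqrt\gamma-2\varepsilon)^2/(1-\tau)}=o(q^t).$$
By Markov's inequality and Step 1, the test accepts with probability $1-o(1)$.

*Step 4: the algorithm.* Fix $0<\varphi<\min\{1,x\tau\}$. Test a uniformly random set of $\lfloor\varphi K\rfloor$ treatments, sharing the control samples. This costs $(\varphi/\tau+o(1))Kv$ and leaves a budget of order $Kv$.

The best treatment is tested and accepted with probability $\varphi-o(1)$. By Markov's inequality, there is a sequence $K'=o(K)$ such that at most $K'$ treatments are accepted with probability $1-o(1)$. If exactly one is accepted, return it. If several are, run Algorithm 1 on them with the remaining budget.

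Here $M_{\rm eff}\le1/q$ for small $q$, and $I$ is of order $Q/N_V$ because $N_V\ge Q^3$. By (9), the last stage errs with probability at most $40\exp(Q-\Omega(QK/K'))\to0$. Hence $\limsup\mathrm{err}(N)\le1-\varphi$. Let $\tau\uparrow1/x^*$ and $\varphi\uparrow\min\{1,x/x^*\}$. □

The threshold $x^*$ counts samples per treatment in units of one validation arm. It rises with the number of metrics until $M\approx q^{-(1-\kappa)/\kappa}$, and then stays at $1/(1-\kappa)$. Both minimax theorems take the worst case over covariances. For particular covariances, such as treatments much less noisy than the control, a design that uses them as in [16, 19] may need fewer samples.

## 5 Extension to Bayesian and Other Launch Rules

With an independent Gaussian prior on each metric, the Bayesian criterion of [16, 19] is again a threshold on each z-score. So is a non-inferiority margin on a guardrail. These rules only replace $\boldsymbol\zeta$ by a known vector $\boldsymbol\zeta_a$, and Theorem 3.1 holds as stated.

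More generally, Proposition 2.3 assumes nothing about the shape of $B$. Suppose that treatment $a$ launches when its validation statistic falls in a known Borel set $B_a$. This covers multiple-testing corrections and rules that require any one of several primary metrics to improve. With the unclipped score $\Phi^{-1}(\widehat\pi_n(B_a))$, the proof of Theorem 3.1 gives (9) and (10) with $M_{\rm eff}=\omega$.

Some limitations remain. We have not optimized the constant $c$, and we count samples but not the cost of evaluating $\widehat\pi_n$. We also do not know the optimal budget when $p_+<1/2$, when $p_-<1/(2M)$, or when (1) fails.
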